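# Differentially Private Range Subgraph Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph packing asks for the largest number of vertex-disjoint occurrences of a pattern graph $H$. When $H$ is an edge, this is maximum matching. We study the range version under edge differential privacy (DP): each vertex of an $n$-vertex graph has a public $d$-dimensional attribute vector, and the packing number must be released for every subgraph induced by a box. For subgraph *counting* in constant dimension, answering all boxes is known to cost only a polylogarithmic factor over the sensitivity. We show that packing, whose sensitivity is one, costs a polynomial factor, and we determine the exponent.

For every fixed connected $H$ with at least one edge, and constant $d$ and $\varepsilon$, the optimal additive error under $\varepsilon$-DP is $n^{2d/(2d+1)\pm o(1)}$. The lower bound holds on graphs whose maximum degree is at most three times that of $H$, and it becomes $n^{1-o(1)}$ whenever $d\to\infty$. On the same graphs, under $(\varepsilon,\delta)$-DP with inverse-polynomial $\delta$ and unrestricted running time, the optimal error is $\widetilde\Theta(\sqrt n)$ for all $1\le d\le \operatorname{polylog} n$. The pure lower bound stores a Reed–Muller codeword in the graph so that each range query runs a local decoder. It also gives a lower bound of $n^{d/(d+1)-o(1)}$ for counting connected components under $\varepsilon$-DP.

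## 1 Introduction

Graph analysis often concerns a part of a network selected by attributes, such as the patients in an age bracket or the accounts in a region. Chen et al. (2026) formalized this as *range subgraph counting* and showed that it is compatible with differential privacy. In constant dimension, the occurrences of a pattern can be counted in all ranges at once, with error within a polylogarithmic factor of the global sensitivity. This holds even under pure DP.

The sensitivity of a subgraph count can be large, since a single edge may lie in $n-2$ triangles. A natural remedy is to count only disjoint occurrences. Let $H$ be a fixed connected graph with at least one edge, and let $\Delta(H)$ be its maximum degree. We consider three *packing statistics*:

- $\nu_H(G)$, the largest number of vertex-disjoint subgraphs of $G$ isomorphic to $H$;
- $\tau_H(G)$, the smallest number of vertices meeting all such subgraphs;
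- $\nu^*_H(G)$, the common value of the linear relaxations of these two problems.

They satisfy $\nu_H\le\nu_H^*\le\tau_H$, and each has sensitivity one. When $H$ is an edge, they are the sizes of a maximum matching, a minimum vertex cover and a maximum fractional matching. In general, $\nu_H^*$ is the unit-capacity case of the linear program that Kasiviswanathan et al. (2013) use to truncate subgraph counts. We ask whether these statistics also admit accurate private range queries.

**Definition 1.1** (Range release problem). *Let $V=[n]$ carry public attributes $\mathbf a:V\to\mathbb R^d$. For a graph $G$ on $V$ and a box $q=[\ell_1,r_1]\times\dots\times[\ell_d,r_d]$, let $V_q=\{v:\mathbf a(v)\in q\}$ and $G_q=G[V_q]$. Given a statistic $f$, an algorithm outputs an estimate $\widetilde f(q)$ for every distinct set $V_q$. It has* error $\alpha$ *on a class of graphs if, for every $G$ in the class,*
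$$\Pr\Big[\max_q|\widetilde f(q)-f(G_q)|\le\alpha\Big]\ge 2/3 .$$

**Definition 1.2** (Edge DP (Dwork et al., 2006)). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in S]\le e^\varepsilon\Pr[\mathcal A(G')\in S]+\delta$ for every event $S$ and all graphs $G,G'$ on $V$ that differ in one edge. The case $\delta=0$ is called pure DP, or $\varepsilon$-DP. The case $\delta>0$ is called approximate DP.*

There is a straightforward approach. Round each box to a grid with $K$ quantiles per dimension, and add independent Laplace noise to each of the at most $K^{2d}$ rounded queries. The error is about $n/K+K^{2d}$, which is $n^{2d/(2d+1)}$ for the best $K$. This spends a separate share of the privacy budget on every rounded query. For counting edges, it is exponentially worse than a range tree.

**Our Contribution** For packing, the straightforward approach has the optimal exponent, for every pattern and in every dimension.

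**Theorem 1** (Pure DP Range Subgraph Packing). *Fix $d\ge1$, $\varepsilon>0$, a connected graph $H$ with at least one edge, and $f\in\{\nu_H,\nu_H^*,\tau_H\}$.*

*(a) For all attributes, there is an $\varepsilon$-DP algorithm with error $O(n^{2d/(2d+1)}\log n)$ on all graphs.*

*(b) For every $\eta>0$ and all sufficiently large $n$, there are attributes for which no $\varepsilon$-DP algorithm has error $n^{2d/(2d+1)-\eta}$ on graphs of maximum degree at most $3\Delta(H)$.*

Part (a) holds for every statistic that changes by at most one when a vertex or an edge is deleted. Up to a factor $n^{o(1)}$, maximum matching is therefore a hardest statistic in this whole class.

Attributes can be padded with zero coordinates. Part (b) thus gives error $n^{1-o(1)}$ whenever $d=d(n)\to\infty$, however slowly. Answering zero to every query has error at most $n$, so pure DP gives no polynomial improvement over ignoring the graph. Under approximate DP, the dimension hardly matters on sparse graphs.

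**Theorem 2** (Approximate DP Range Subgraph Packing). *Fix $\varepsilon$, $H$ and $f$ as in Theorem 1, and let $0<\delta\le 1/2$.*

*(a) For all $d\ge1$, $1\le m\le n^2$ and all attributes, there is an exponential-time $(\varepsilon,\delta)$-DP algorithm with error $O\big(d\sqrt{m\log(1/\delta)}\,\log^{3/2}n\big)$ on graphs with at most $m$ edges. For constant $d$, there is also one with error $O\big(n^{d/(d+1)}\sqrt{\log n\log(1/\delta)}\big)$ on all graphs.*

*(b) There is $\delta_0=\delta_0(\varepsilon,H)>0$ such that the following holds for all $\delta\le\delta_0$, $d\ge1$ and sufficiently large $n$. For some attributes, every $(\varepsilon,\delta)$-DP algorithm has error $\Omega(\sqrt n/\log^{5/4}n)$ on graphs of maximum degree at most $3\Delta(H)$.*

Together, the two theorems separate pure from approximate DP by a polynomial factor in every constant dimension. For matching in graphs of maximum degree three, the optimal errors are $n^{2/3\pm o(1)}$ and $n^{1/2\pm o(1)}$ already for intervals, when $\delta$ is inverse-polynomial. The method also applies to connectivity.

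**Theorem 3** (Pure DP Range Component Counting). *Fix $d\ge1$, $\varepsilon>0$, $\eta>0$ and $\Delta\ge3$, and let $f$ be the number of connected components. Consider graphs of maximum degree at most $\Delta$. For all attributes, there is an $\varepsilon$-DP algorithm with error $O(n^{1-1/(2d)}\log^3n)$. For all sufficiently large $n$, there are attributes for which no $\varepsilon$-DP algorithm has error $n^{d/(d+1)-\eta}$.*

| Statistic | Pure DP | Approximate DP |
|---|---|---|
| Edge count (Chen et al., 2026) | $\operatorname{polylog}n$ | $\operatorname{polylog}n$ |
| $\nu_H,\ \nu_H^*,\ \tau_H$ | $n^{2d/(2d+1)}$ | $n^{1/2}$ |
| Connected components | between $n^{d/(d+1)}$ and $n^{1-1/(2d)}$ | at most $n^{1/2}$ |

Table 1: Optimal error on graphs whose degree is bounded by a large enough constant, for constant $d,\varepsilon$ and inverse-polynomial $\delta$. The last two rows omit factors $n^{o(1)}$.

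The new content is in the lower bounds. The upper bounds apply standard mechanisms, and we prove them in the appendices for completeness.

**Technical Overview** A packing argument for pure DP needs many graphs that are close to one another but have very different answers. To obtain error nearly $L$, we need more than $e^{\varepsilon L}$ graphs within $L$ edge changes of a common graph. Each of about $L$ secret bits must then move some answer by nearly $L$, although only $L$ edges store all the bits together.

Locally decodable codes provide this. A value $P(z)$ of a low-degree polynomial can be recovered from any line through $z$, and these lines are disjoint away from $z$. We store the table of $P$ in the private arcs of a flow network. One unit of flow follows each line and reaches the sink exactly when a chosen bit of $P(z)$ is one. The code has a small constant rate. However, the position of an arc records a whole field element, so the number of bits per private arc exceeds any constant $\varepsilon$.

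A separate decoder for every $z$ would be too large. The decoders are translates of one another, so they can share one network. Each of the $2d$ faces of a box selects one component of the translation from about $L^{1/(2d)}$ choices. The network has size about $L^{1+1/(2d)}$, which gives the exponent in Theorem 1.

For Theorem 2(b), the network instead computes a fast Walsh–Hadamard transform. Its levels are controlled alternately by the two endpoints of an interval.

### 1.1 Related Work

**DP Range Queries on Graphs** For constant $d$ and $\varepsilon$, Chen et al. (2026) count subgraphs in all ranges with error $O(\mathrm{GS}\cdot\log^{3d+1/2}n)$ under pure DP, where $\mathrm{GS}$ is the global sensitivity. They prove a lower bound of $\Omega(\mathrm{GS}\cdot\log^{d-1}n)$, and show that a polynomial factor is needed when $d=\Omega(\log n)$. Zhao et al. (2026) study range counting over local graph statistics. We know of no earlier bounds for range packing.

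**Continual Release** Fichtenberger et al. (2021) release graph statistics over time through difference sequences. Raskhodnikova & Steiner (2025) prove polynomial lower bounds for matchings and components in fully dynamic streams. Aryanfard et al. (2025) do so for matchings in insertion-only streams. Our use of later vertices to disable an earlier gadget is in the spirit of their work.

**Pure versus Approximate DP** For linear queries on histograms, the two optimal mean squared errors differ by a factor polylogarithmic in the universe size and the number of queries (Nikolov et al., 2013). De (2012) separates the two notions using specially constructed queries. Jain et al. (2023) separate them in continual release with high-dimensional records. In our separation, each record is a single edge, there are fewer than $n$ queries, and the statistic is a standard one.

**Tools** Packing arguments are due to Hardt & Talwar (2010). Reconstruction attacks are due to Dinur & Nissim (2003), and the Hadamard version to Dwork & Yekhanin (2008). Decoding along lines goes back to Beaver & Feigenbaum (1990), and the role of disjoint decoding sets to Katz & Trevisan (2000). Computing a parity with two crossing tracks is a device from streaming lower bounds (Verbin & Yu, 2011).

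## 2 Preliminaries

We write $\nu(G)$ for the maximum matching size and $e_H$ for the number of edges of $H$. Hidden constants may depend on the parameters that a statement fixes. Every packing statistic satisfies
$$f(G-u)\le f(G-uv)\le f(G)\le f(G-u)+1$$
for each edge $uv$, and it ignores isolated vertices. Hence it changes by at most one when a vertex or an edge is deleted.

**Proposition 2.1** (Group privacy (Dwork & Roth, 2014)). *If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $G,G'$ differ in at most $\kappa$ edges, then $\Pr[\mathcal A(G)\in S]\le e^{\kappa\varepsilon}\Pr[\mathcal A(G')\in S]+\kappa e^{\kappa\varepsilon}\delta$.*

**Proposition 2.2** (Packing bound (Hardt & Talwar, 2010)). *Let every graph in a family $\mathcal G$ differ from a graph $G_0$ in at most $\kappa$ edges. Suppose that any two members of $\mathcal G$ have answers differing by more than $2\alpha$ on some box. If an $\varepsilon$-DP algorithm has error $\alpha$ on $\mathcal G$, then $|\mathcal G|\le\frac32e^{\varepsilon\kappa}$.*

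*Proof.* The sets of outputs that are accurate for the members of $\mathcal G$ are disjoint. On input $G_0$, each has probability at least $\frac23e^{-\varepsilon\kappa}$. □

**Fact 2.3** (Beneš network (Beneš, 1965; Leighton, 1992)). *For every power of two $k\ge2$, there is an acyclic digraph with $k$ inputs, $k$ outputs, $O(k\log k)$ vertices, and in- and out-degrees at most two, in which every bijection from inputs to outputs is realized by vertex-disjoint paths. Inputs have in-degree zero and outputs have out-degree zero.*

## 3 From Flow Networks to Range Queries

Both lower bounds for packing use the following intermediate model.

**Definition 3.1** (Switching network). *A switching network with $D$ dials, each having $K$ positions, is a directed multigraph with unit capacities, a source with no incoming arcs, and a sink with no outgoing arcs. Each arc is* fixed, private *or* switched. *A switched arc is labeled with a dial $i\in[D]$ and an interval $I\subseteq[K]$. It is* active *at the setting $t\in[K]^D$ if $t_i\in I$.*

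*For a set $X$ of private arcs, $\varphi(X,t)$ is the maximum flow value using the fixed arcs, the arcs in $X$, and the active switched arcs. The* size *of the network is its total number of nodes and arcs.*

**Lemma 3.2.** *Consider a switching network of size $N$ with $2d$ dials. There are a set of $O(N\log N)$ vertices with attributes in $\mathbb R^d$, a graph $G(X)$ on it for every $X$, and a box $q(t)$ and an integer $c(t)$ for every $t$, such that:*

1. *$G(X)$ has maximum degree at most $3\Delta(H)$;*
2. *$G(X)$ and $G(X')$ differ in at most $e_H|X\triangle X'|$ edges;*
3. *$f(G(X)_{q(t)})=c(t)+\varphi(X,t)$ for each $f\in\{\nu_H,\nu_H^*,\tau_H\}$.*

We first treat the case where $H$ is an edge, and then pass to a general pattern.

### 3.1 Matchings

**Disjoint paths.** Give each arc leaving the source its own *start vertex*, and each arc entering the sink its own *end vertex*. Replace every other node by the smallest Beneš network that has a separate input for each incoming arc and a separate output for each outgoing arc. Finally, subdivide each switched arc by a new *switch vertex*. The resulting digraph has $O(N\log N)$ vertices, and its in- and out-degrees are at most two.

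Delete the private arcs outside $X$ and the switch vertices of inactive arcs. The maximum number of vertex-disjoint paths from start vertices to end vertices is then $\varphi(X,t)$. Indeed, such paths project to arc-disjoint source–sink walks. Conversely, given an integral flow, pair the used incoming and outgoing arcs at each node, and route the pairing by Fact 2.3.

**The bipartite graph.** Split each vertex $w$ other than a start or end vertex into $w^-$ and $w^+$, joined by a *split edge*. A start vertex has only the copy $w^+$, and an end vertex has only the copy $w^-$. An arc $(w,w')$ becomes the edge $w^+w'^-$. For each switch vertex $w$, attach a new pendant vertex to $w^-$ and another to $w^+$.

Let $B(X)$ be this graph without the edges of private arcs outside $X$. It is bipartite and has maximum degree at most three.

**Attributes.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$, and put $\mathbf e_{d+i}=-\mathbf e_i$. If the arc of a switch vertex $w$ has label $(i,[j,j'])$, place $w^\pm$ at $j\mathbf e_i$ and its two pendant vertices at $(j'+1)\mathbf e_i$. Place all other vertices at the origin. Define
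$$q(t)=\prod_{i=1}^d[-t_{d+i},\,t_i].$$
This box contains $j\mathbf e_i$, for $j\ge0$, exactly when $j\le t_i$.

**Lemma 3.3.** *We have $\nu(B(X)_{q(t)})=c(t)+\varphi(X,t)$, where $c(t)$ does not depend on $X$.*

*Proof.* Consider a switch vertex $w$ with label $(i,[j,j'])$.

- If $t_i<j$, then $w^\pm$ and their pendant vertices are absent.
- If $j\le t_i\le j'$, then $w^\pm$ are present and their pendant vertices are absent.
- If $t_i>j'$, all four are present. Some maximum matching uses both pendant edges, so deleting the four vertices lowers $\nu$ by exactly two.

After these deletions, only the switch vertices of active arcs remain. Let $M_0$ be the matching formed by the remaining split edges. It covers every vertex except the start and end vertices. Its augmenting paths correspond exactly to directed paths from start vertices to end vertices, and the correspondence preserves disjointness.

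A maximum matching exceeds $|M_0|$ by the maximum number of vertex-disjoint augmenting paths, which is $\varphi(X,t)$. Both $|M_0|$ and the number of deletions depend only on $t$. □

### 3.2 General patterns

A *block* of a graph is a maximal 2-connected subgraph or a bridge. Let $b$ be the largest number of edges in a block of $H$. Call the blocks with $b$ edges *large*, and let $\rho$ be their number.

Root the block–cut tree of $H$ at a large block, and let $Z$ be a deepest large block. Let $x$ be the parent cut vertex of $Z$, or any vertex of $Z$ if $Z$ is the root. Let $y$ be another vertex of $Z$, and let $C$ be the vertex set of the component of $H-x$ containing $Z-x$. Put
$$H_1=H[C\cup\{x\}],\qquad H_0=H-C.$$
Then $H$ consists of $H_0$ and $H_1$ glued at $x$. The only large block of $H_1$ is $Z$, and $H_0$ has $\rho-1$ large blocks.

For a bipartite graph $B$ with sides $U$ and $U'$, define $B^H$ as follows. Attach a copy of $H_0$ to each $u\in U$, identifying $x$ with $u$. Replace each edge $uu'$, where $u\in U$, by a copy of $H_1$, identifying $x$ with $u$ and $y$ with $u'$.

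**Lemma 3.4.** $\nu_H(B^H)=\nu^*_H(B^H)=\tau_H(B^H)=\nu(B)$.

*Proof.* Each edge of $B$ gives an occurrence of $H$, and disjoint edges give disjoint occurrences. Thus $\nu(B)\le\nu_H(B^H)$.

We claim that every occurrence $H'$ of $H$ contains both ends of some edge of $B$. Suppose not. A path between two vertices of $B$, with no vertex of $B$ in its interior, lies in one copy of $H_1$. Its ends are therefore adjacent in $B$. Since $H'$ is connected, it contains at most one vertex of $B$.

Consequently, $H'$ lies in a graph obtained by gluing, at one vertex, at most one copy of $H_0$ and some copies of $H_1-x$ or $H_1-y$. Every block of that graph has at most $b$ edges, and at most $\rho-1$ blocks have exactly $b$. Each of the $\rho$ large blocks of $H'$ must equal a different one of them. This is a contradiction.

By the claim, a vertex cover of $B$ meets every occurrence of $H$. König's theorem gives $\tau_H(B^H)\le\nu(B)$, and the lemma follows. □

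*Proof of Lemma 3.2.* Let $G(X)$ be $B(X)^H$. For each private arc outside $X$, keep the inner vertices of its copy of $H_1$ as isolated vertices, so that the vertex set does not depend on $X$. Properties 1 and 2 are immediate.

Give the copy of $H_0$ at $u$ the attribute of $u$. The two ends of any edge of the bipartite graph lie on a common half-axis. Give the inner vertices of its copy of $H_1$ the attribute of the end farther from the origin. These vertices then lie in $q(t)$ exactly when both ends do. Hence $G(X)_{q(t)}$ equals $(B(X)_{q(t)})^H$ up to isolated vertices. Property 3 follows from Lemmas 3.3 and 3.4. □

## 4 Pure DP Range Subgraph Packing

We now prove Theorem 1(b). Part (a) is proved in Appendix A.

### 4.1 The construction

Fix integers $D\ge1$ and $k\ge2$, and put $s=Dk$. Let $\mathbb F$ be the field with $p=2^r$ elements, and put $L=p^s$. Fix a basis of $\mathbb F$ over $\mathbb F_2$, and write $\sigma_j$ for the $j$-th coordinate of $\sigma\in\mathbb F$.

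**The code.** Let $\mathcal P$ be the set of polynomials over $\mathbb F$ in $s$ variables with total degree at most $p-2$. Distinct members define distinct functions on $\mathbb F^s$, and
$$\ln|\mathcal P|=\binom{p-2+s}{s}\ln p\ \ge\ \frac{L\ln p}{2^s\,s!}.\tag{1}$$

**Fact 4.1.** *For $P\in\mathcal P$ and $z,u\in\mathbb F^s$, we have $\sum_{\lambda\in\mathbb F\setminus\{0\}}P(z+\lambda u)=P(z)$.*

*Proof.* For $0\le i\le p-2$, we have $\sum_{\lambda\in\mathbb F}\lambda^i=0$, with the convention $0^0=1$. Thus $\sum_{\lambda\in\mathbb F}P(z+\lambda u)=0$. The field has characteristic two, so the fact follows. □

Let $g$ generate the multiplicative group of $\mathbb F$. Let $\Lambda$ contain one nonzero vector from each line through the origin, so that $|\Lambda|=(L-1)/(p-1)\ge p^{s-1}$.

**The dials.** Write $\mathbb F^s=W_1\oplus\dots\oplus W_D$, where each $W_i$ has dimension $k$. Identify the $K=rp^k$ positions of dial $i$ with the pairs $(z_i,j_i)\in W_i\times[r]$. A setting $t$ selects the point $z=z_1+\dots+z_D$ and the bit index $j=j_1$. Every pair $(z,j)$ is selected by some setting. Each switched arc below is active at a single position.

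**The network.** Besides the source and the sink, there are nodes $(\ell,y,\beta)$ and $[y,\beta,\sigma]$, for $0\le\ell\le2D+1$, $y\in\mathbb F^s$, $\beta\in\mathbb F_2$ and $\sigma\in\mathbb F$. The arcs are as follows, for all $y$, $\beta$ and $\sigma$.

1. *Shift arcs (switched).* At position $(z_i,j_i)$ of dial $i$, activate
$$(i-1,y,\beta)\to(i,y+z_i,\beta)\quad\text{and}\quad(D+i,y,\beta)\to(D+i+1,y-z_i,\beta).$$
2. *Table arcs (private).* These are $(D,y,\beta)\to[y,\beta,\sigma]$.
3. *Read arcs (switched).* At position $(z_1,j)$ of dial 1, activate $[y,\beta,\sigma]\to(D+1,y,\beta+\sigma_j)$.
4. *Return arcs (fixed).* These are $(2D+1,y,\beta)\to(0,gy,\beta)$, whenever $y\ne0$ and $gy\notin\Lambda$.
5. *Terminal arcs (fixed).* For each $u\in\Lambda$, there is an arc from the source to $(0,u,0)$ and an arc from $(2D+1,g^{-1}u,1)$ to the sink.

The size is $N=O(KLp)=O(rp^{s+k+1})$. For $P\in\mathcal P$, let $X_P$ consist of the $2L$ table arcs with $\sigma=P(y)$.

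### 4.2 The analysis

**Lemma 4.2.** *If $t$ selects $(z,j)$, then $\varphi(X_P,t)=|\Lambda|\cdot P(z)_j$, where the bit is read as an integer.*

*Proof.* Every node other than the source has at most one available outgoing arc. From $(0,y,\beta)$, these arcs add $z$ to $y$, read the table, and subtract $z$. They lead to
$$\big(2D+1,\ y,\ \beta+P(z+y)_j\big).\tag{2}$$
The walk from $(0,u,0)$, where $u\in\Lambda$, makes this passage for $y=u,gu,\dots,g^{p-2}u$. It then arrives at $(2D+1,g^{-1}u,\beta^*)$, where
$$\beta^*=\sum_{\lambda\ne0}P(z+\lambda u)_j=P(z)_j$$
by Fact 4.1. It continues to the sink if $\beta^*=1$ and stops otherwise.

Different vectors $u\in\Lambda$ have disjoint sets of nonzero multiples. At each layer, these sets are translated by the same vector. The $|\Lambda|$ walks are therefore disjoint, and either all or none of them reach the sink. □

*Proof of Theorem 1(b).* Take $D=2d$, and choose a constant $k$ such that
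$$\frac{s-1}{s+k+2}=\frac{Dk-1}{Dk+k+2}>\frac{D}{D+1}-\eta .$$
Let $p$ be the largest power of two with $p^{s+k+2}\le n$. Lemma 3.2 produces graphs with $O(r^2p^{s+k+1})$ vertices. This is at most $n$ when $n$ is large, and we pad with isolated vertices.

Each $G(X_P)$ differs from $G(\emptyset)$ in at most $2e_HL$ edges. Distinct $P,P'\in\mathcal P$ differ in some bit of some value. By Lemmas 3.2 and 4.2, their graphs have answers differing by $|\Lambda|\ge p^{s-1}$ on some box.

If an $\varepsilon$-DP algorithm had error $p^{s-1}/3$, then Proposition 2.2 and (1) would give
$$\frac{L\ln p}{2^s\,s!}\le 2\varepsilon e_HL+1 .$$
This fails for large $p$, because $s$, $\varepsilon$ and $e_H$ are constants. Finally, $p^{s-1}/3=\Omega(n^{(s-1)/(s+k+2)})$, which exceeds $n^{2d/(2d+1)-\eta}$ for large $n$. □

The proof needs only $rL<n$ boxes, one for each pair $(z,j)$.

## 5 Approximate DP Range Subgraph Packing

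We prove Theorem 2(b). It suffices to take $d=1$, which gives two dials. Part (a) is proved in Appendix A.

### 5.1 The construction

Let $h=2^{2J}$. The secret is a vector $x\in\{\pm1\}^h$, indexed by $\{0,1\}^{2J}$. For $w\in\{0,1\}^{2J}$, $0\le\ell\le2J$ and $u\in\{0,1\}^{2J-\ell}$, define
$$Y^w_\ell(u)=\sum_{v\in\{0,1\}^\ell}(-1)^{v_1w_1+\dots+v_\ell w_\ell}\,x_{vu},$$
where $vu$ denotes concatenation. At the last level, this is $(\mathbf Wx)_w$, where $\mathbf W$ is the $h\times h$ Walsh–Hadamard matrix.

Put $C_\ell=\lceil\sqrt{6\cdot2^\ell\ln h}\,\rceil$. Call $x$ *balanced* if $|Y^w_\ell(u)|\le C_\ell$ for all $w,\ell,u$. There are only $(2J+1)h$ distinct sums, since $Y_\ell^w$ depends only on the first $\ell$ bits of $w$. For uniform $x$, each sum violates its bound with probability at most $2h^{-3}$, by Hoeffding's inequality. Thus $x$ is balanced with probability $1-o(1)$.

**The dials.** Each dial has $2^J$ positions. The binary digits of $t_1-1$, most significant first, are $w_1,w_3,\dots,w_{2J-1}$. Those of $t_2-1$ are $w_2,w_4,\dots,w_{2J}$. The positions of the dial controlling $w_\ell$ split into $2^{\lceil\ell/2\rceil}$ intervals on which $w_\ell$ is constant.

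**The network.** Besides the source and the sink, the nodes are $(\ell,u,\sigma)$ for $0\le\ell\le2J$, $u\in\{0,1\}^{2J-\ell}$ and $\sigma\in\{\pm1\}$. Nodes at level $0$ are *leaves*, and the two nodes at level $2J$ are *roots*.

1. *Leaf arcs (private).* Each leaf $(0,u,\sigma)$ has an arc from the source and an arc to the sink. The set $X_x$ contains the first if $\sigma x_u=1$, and the second otherwise. We call the leaf a *supply* in the first case and a *demand* in the second.
2. *Links (switched).* For each $\ell\ge1$, each of the $2^{\lceil\ell/2\rceil}$ intervals for $w_\ell$, and all $b\in\{0,1\}$, $u$ and $\sigma$, join $(\ell-1,bu,\sigma)$ and $(\ell,u,(-1)^{bw_\ell}\sigma)$ by $C_{\ell-1}$ arcs in each direction. These arcs are active on that interval.
3. *Root arcs (fixed).* There are $C_{2J}$ arcs from the positive root to the sink, and $C_{2J}$ arcs from the source to the negative root.

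The number of link arcs at level $\ell$ is
$$2^{\lceil\ell/2\rceil}\cdot\frac{2h}{2^{\ell-1}}\cdot2C_{\ell-1}=O(h\sqrt{\log h}).$$
Hence the network has size $O(h\log^{3/2}h)$.

### 5.2 The analysis

**Lemma 5.1.** *If $x$ is balanced and $t$ encodes $w$, then $\varphi(X_x,t)=h+(\mathbf Wx)_w$.*

*Proof.* The active links form two disjoint binary trees, each with $h$ leaves. By induction on $\ell$, the number of supplies minus the number of demands below $(\ell,u,\sigma)$ is $\sigma Y^w_\ell(u)$. Call this number the *excess* of the node, and write $Y=(\mathbf Wx)_w$.

The positive tree has $(h+Y)/2$ supplies and no other arcs from the source. It therefore carries at most $(h+Y)/2$ units.

To attain this value, saturate all its leaf arcs and send the excess of each node along the link to its parent. A negative amount is sent in the opposite direction. The capacities suffice because $x$ is balanced, and flow is conserved except at the root. If $Y\ge0$, send the remaining $Y$ units through the root arcs. If $Y<0$, decompose the flow into paths and delete those starting at the root. In both cases we obtain a feasible flow that uses every supply.

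The negative tree has $(h+Y)/2$ demands and no other arcs to the sink. The same argument, with all arcs reversed, shows that its maximum flow is also $(h+Y)/2$. □

*Proof of Theorem 2(b).* Lemma 3.2 gives graphs with $O(h\log^{5/2}h)$ vertices. Choose $h=\Theta(n/\log^{5/2}n)$ and pad with isolated vertices. Suppose that an $(\varepsilon,\delta)$-DP algorithm has error $\alpha$. We may assume $\alpha^2\le h$.

Run the algorithm on $G(X_x)$, and put $\widehat Y_w=\widetilde f(q(t))-c(t)-h$, where $t$ encodes $w$. Let $\mathcal R(x)\in\{\pm1\}^h$ be the vector of signs of $\mathbf W^\top\widehat Y/h$. Since $\mathbf W^\top\mathbf W=hI$, if $x$ is balanced and the algorithm succeeds, then
$$\|\mathbf W^\top\widehat Y/h-x\|_2^2=\|\widehat Y-\mathbf Wx\|_2^2/h\le\alpha^2 .$$
For uniform $x$ and large $h$, the vector $\mathcal R(x)$ therefore differs from $x$ in at most $\alpha^2$ coordinates with probability at least $1/2$.

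Choose an independent uniform index $u$, and let $x'$ be $x$ with coordinate $u$ flipped. Let $S(x,u)$ be the set of sign vectors that agree with $x$ at $u$ and differ from $x$ in at most $\alpha^2$ coordinates. Then
$$\Pr[\mathcal R(x)\in S(x,u)]\ge\tfrac12(1-\alpha^2/h).$$
If $\mathcal R(x')\in S(x,u)$, then $\mathcal R(x')$ differs from $x'$ in at most $\alpha^2+1$ coordinates, and $u$ is one of them. The index $u$ is independent of $(x',\mathcal R(x'))$, so this event has probability at most $(\alpha^2+1)/h$.

The graphs for $x$ and $x'$ differ in at most $\kappa=4e_H$ edges. Applying Proposition 2.1 for each $(x,u)$ and averaging gives
$$\frac12\Big(1-\frac{\alpha^2}h\Big)\le e^{\kappa\varepsilon}\,\frac{\alpha^2+1}h+\kappa e^{\kappa\varepsilon}\delta .$$
For $\delta\le\delta_0=1/(4\kappa e^{\kappa\varepsilon})$, this implies $\alpha=\Omega(\sqrt h)=\Omega(\sqrt n/\log^{5/4}n)$. □

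## 6 Conclusion

We determined the error exponent of pure DP range subgraph packing for every fixed connected pattern with an edge, for constant $d$ and $\varepsilon$. We also determined it under approximate DP on bounded-degree graphs, for inverse-polynomial $\delta$ and up to polylogarithmic dimension.

Three questions remain open. On dense graphs with constant $d\ge2$, the approximate DP exponent lies between $1/2$ and $d/(d+1)$. For connected components, our pure DP exponents match only when $d=1$. Finally, we do not know whether error $\widetilde O(\sqrt n)$ for matchings in sparse graphs is attainable in polynomial time when $d\ge2$.

## A Upper Bounds in Theorem 1 and Theorem 2

Since $\varepsilon$ is constant, we may assume $\varepsilon<1$. We use the following standard facts (Dwork & Roth, 2014).

- A vector of $\ell_1$-sensitivity $S$ is made $\varepsilon$-DP by independent Laplace noise of scale $S/\varepsilon$.
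- A vector of $\ell_2$-sensitivity $S$ is made $(\varepsilon,\delta)$-DP by Gaussian noise of standard deviation $O(S\sqrt{\log(1/\delta)}/\varepsilon)$.
- Given $M$ scores of sensitivity one, the $\varepsilon_0$-DP exponential mechanism selects a score within $(2/\varepsilon_0)\ln(M/\gamma)$ of the maximum with probability at least $1-\gamma$.
- An adaptive composition of $2T$ mechanisms, each $\varepsilon_0$-DP, is $(\varepsilon,\delta)$-DP for a suitable $\varepsilon_0=\Theta(\varepsilon/\sqrt{T\log(1/\delta)})$.

### A.1 Rounding to a grid

For each dimension, sort the vertices by that attribute, breaking ties by label. Divide the order into at most $K$ consecutive groups of size at most $\lceil n/K\rceil$. A nonempty set $V_q$ is the intersection of one interval from each order. Enlarge each interval to the union of the groups it meets. This adds at most $2d\lceil n/K\rceil$ vertices to $V_q$, and so changes $f$ by at most that amount.

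There are at most $K^{2d}$ rounded sets, and they do not depend on the edges. Their answers have $\ell_1$-sensitivity at most $K^{2d}$ and $\ell_2$-sensitivity at most $K^d$. By a union bound, Laplace and Gaussian noise give the respective errors
$$O\big(n/K+K^{2d}\log n\big)\quad\text{and}\quad O\big(n/K+K^d\sqrt{\log n\log(1/\delta)}\big).$$
Taking $K=\lceil n^{1/(2d+1)}\rceil$ proves Theorem 1(a). Taking $K=\lceil n^{1/(d+1)}\rceil$ proves the second claim of Theorem 2(a). Both algorithms run in polynomial time whenever $f$ is computable in polynomial time. □

### A.2 Sparse graphs

We use the median mechanism of Roth & Roughgarden (2010), which applies to arbitrary queries of low sensitivity (see Bassily et al., 2016). The argument needs only edge sensitivity one, so it also covers connected components.

Let $Q$ contain one box for each distinct set $V_q$, so that $|Q|\le(n+1)^{2d}$. Initialize $\mathcal C$ to the set of all graphs on $V$ with at most $m$ edges. Put $T=\lfloor\log_2|\mathcal C|\rfloor+1=O(m\log n)$. Take $\varepsilon_0$ as above, and put $\theta=(2/\varepsilon_0)\ln(6T|Q|)$. Repeat the following at most $T$ times.

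1. For each $q\in Q$, let $\mu(q)$ be a median of $f(F_q)$ over $F\in\mathcal C$.
2. Select $q$ by the exponential mechanism with score $|\mu(q)-f(G_q)|$. Compute $y=f(G_q)+\mathrm{Lap}(1/\varepsilon_0)$.
3. If $|y-\mu(q)|\le2\theta$, output $\mu$ and stop. Otherwise keep only those $F\in\mathcal C$ with $|f(F_q)-y|\le\theta$.

If $\mathcal C$ becomes empty or the rounds run out, output zeros.

**Privacy** The graph is accessed through at most $2T$ mechanisms, each $\varepsilon_0$-DP. The algorithm is therefore $(\varepsilon,\delta)$-DP on all graphs.

**Utility** Suppose that $G$ has at most $m$ edges. With probability at least $2/3$, every selected score is within $\theta$ of the maximum, and every noise term has magnitude at most $\theta$. In that event, $G$ is never removed from $\mathcal C$.

In a round that does not stop, all survivors lie strictly on one side of the median, so at most half of $\mathcal C$ survives. The algorithm must therefore stop within $T$ rounds. When it stops, every score is at most $4\theta=O\big(d\sqrt{m\log(1/\delta)}\log^{3/2}n\big)$. □

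## B Proof of Theorem 3

**Lower bound** Use the network of Section 4.1 with $D=d$. Remove the source, the sink and the terminal arcs. Include the return arc $(2D+1,y,\beta)\to(0,gy,\beta)$ for every $y$ and $\beta$.

Fix $X_P$ and a setting that selects $(z,j)$. Every node now has exactly one available outgoing arc. The number of components of the underlying undirected graph therefore equals the number of directed cycles. Every cycle passes through layer $0$, where by (2) it follows the permutation
$$(y,\beta)\mapsto\big(gy,\ \beta+P(z+y)_j\big).$$
The map $y\mapsto gy$ has $|\Lambda|+1$ orbits: the origin, and the sets of nonzero multiples of each $u\in\Lambda$. The total change in $\beta$ around each orbit is $P(z)_j$. This is immediate for the origin and follows from Fact 4.1 for the others. Each orbit gives two cycles if this bit is zero, and one otherwise. The number of components is thus
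$$(|\Lambda|+1)\,(2-P(z)_j).$$

We realize this count by range queries. Replace each node by a path with one vertex for each incident arc, all placed at the origin. Fixed arcs and arcs of $X_P$ become edges. A switched arc at position $a\in[K]$ of dial $i$ becomes a path with two inner vertices, placed at $a\mathbf e_i$ and $-(K+1-a)\mathbf e_i$. For a setting $t$, use the box
$$\prod_{i=1}^d[-(K+1-t_i),\ t_i].$$
Both inner vertices are present when $a=t_i$. Otherwise exactly one is present, as a pendant vertex, and it does not affect the count.

The graph has maximum degree at most three and $O(rp^{s+k+1})$ vertices. We pad it with vertices outside all these boxes. The graphs for $P\in\mathcal P$ are within $2L$ edges of a common graph, and any two have answers differing by more than $p^{s-1}$ on some box. The proof of Theorem 1(b), with $D=d$, now rules out error $n^{d/(d+1)-\eta}$.

**Upper bound** We combine the rounding of Appendix A.1 with difference sequences (Fichtenberger et al., 2021) and dyadic sums (Chan et al., 2011). On graphs of maximum degree $\Delta$, rounding changes the count by $O(n/K)$.

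Fix $2d-1$ of the $2d$ group indices describing a rounded set. Varying the last index gives a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_K$. Adding an edge to $G$ lowers $f(G[S_a])$ by one exactly when both ends lie in $S_a$ and are not yet connected in $G[S_a]$. Otherwise it leaves the value unchanged. The indices $a$ with this property form an interval. Hence the sequence $f(G[S_a])-f(G[S_{a-1}])$ has $\ell_1$-sensitivity at most two, on all graphs.

Release all dyadic sums of these sequences, over all of the at most $K^{2d-1}$ chains, with Laplace noise. Their total $\ell_1$-sensitivity is $O(K^{2d-1}\log n)$. Each answer is a sum of $O(\log n)$ released values, so a union bound gives error $O(n/K+K^{2d-1}\log^3n)$. Taking $K=\lceil n^{1/(2d)}\rceil$ completes the proof. □
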